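\documentclass[11pt,twoside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[theor]{Definition}
\newtheorem{exam}[theor]{Example}
\newtheorem{rem}[theor]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mbW}{\mathbf{W}}
\newcommand{\mbN}{\mathbf{N}}
\newcommand{\mbX}{\mathbf{X}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\Mem}{\mathrm{Mem}}

\title[Convergence laws for two-variable Markov logic networks]{Convergence laws for quantifier-free two-variable Markov logic networks with a non-unary relation}
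\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
{\bf Background:} A Markov logic network (MLN) gives each first-order sentence $\psi$ a probability $\PP_n(\psi)$ on the domain $\{1,\dots,n\}$. Tousinejad and Koponen determined when these probabilities converge for MLNs built from the three atoms $P(x)$, $P(y)$ and $R(x,y)$.\\
{\bf Objectives:} We treat all MLNs whose soft constraints are quantifier-free and have at most two variables. The weights are arbitrary, and the signature is any finite relational signature with a symbol of arity at least 2.\\
{\bf Results:} For these MLNs we give necessary and sufficient conditions for each of the following behaviours of first-order sentences:
\begin{enumerate}
\item a 0-1 law holds;
\item a convergence law holds, but not a 0-1 law;
\item the convergence law fails, but all probabilities converge in mean;
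\item some probability does not even converge in mean.
\end{enumerate}
The conditions involve an optimization problem on a simplex and finitely many equations between values of theta functions. In cases (1)--(3) we determine $\PP_n(\psi)$ up to $o(1)$, and the almost sure theory is decidable. In case (4) it is undecidable. Over the signature $\{P,R\}$ all four cases occur with arbitrarily close weights, and there is an analytic curve of weights on which the convergence law holds exactly at the irrational parameter values.\\
{\bf Conclusion:} This class of MLNs has a complete classification, although convergence can depend on arithmetic properties of the weights.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Probabilistic relational models and knowledge transfer}\label{sec:cases}

A probabilistic relational model is a finite description of a whole sequence of distributions $\PP_n$, one for each domain size $n$. Such a model is usually fitted on one domain and used on others. For conclusions about a statement $\psi$ to carry over between all large domains, the probability $\PP_n(\psi)$ must have a limit.

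The sequence $(\PP_n : n\in\NN^+)$ has a {\em convergence law} if $\PP_n(\psi)$ converges for all first-order sentences $\psi$, and a {\em 0-1 law} if in addition all limits are 0 or 1. It {\em converges in mean} if $\frac1N\sum_{n=1}^N\PP_n(\psi)$ converges for all first-order sentences $\psi$. Every sequence is in exactly one of four cases:
\begin{enumerate}
\item it has a 0-1 law;
\item it has a convergence law, but no 0-1 law;
\item it converges in mean, but has no convergence law;
\item it does not converge in mean.
\end{enumerate}
We determine the case of every Markov logic network with quantifier-free soft constraints in at most two variables, provided that the signature is not purely unary.

\subsection{Notation and terminology}

We write $[n]=\{1,\dots,n\}$. A signature $\sigma$ is a finite set of relation symbols of positive arity, and formulas may use equality. The set of $\sigma$-structures on $[n]$ is $\mbW_n$, and $\varphi(\mcA)$ is the set of tuples that satisfy $\varphi(\bar x)$ in $\mcA$. An event holds {\em a.a.s.} if its probability tends to 1 as $n\to\infty$. The {\em almost sure theory} consists of the first-order sentences that hold a.a.s.

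The Euclidean norm is $\|\cdot\|$, the unit vectors are $\ee_j$, and $\ii=\sqrt{-1}$. Constants, including those hidden in $O(\cdot)$, may depend on the network but not on $n$.

\subsection{Markov logic networks}

\begin{defin}[\cite{RD}]
A {\em Markov logic network (MLN)} over $\sigma$ is a finite set $\MM$ of pairs $(\varphi(\bar x),w)$, consisting of a first-order formula, the {\em soft constraint}, and a real {\em weight}. It defines the distribution $\PP_n^\MM$ on $\mbW_n$ with
\[
\PP_n^\MM(\mcA)\ \propto\ \exp\Big(\sum_{(\varphi,w)\in\MM}w\,|\varphi(\mcA)|\Big).
\]
We call $\MM$ a {\em 2-MLN} if every soft constraint is a quantifier-free formula $\varphi(x)$ or $\varphi(x,y)$.
\end{defin}

Replacing $(\varphi,w)$ by $(\neg\varphi,-w)$ does not change the distribution. So it makes no difference whether weights are required to be nonnegative, as they are in \cite{TK}.

\subsection{Related work}

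The closest work is that of Tousinejad and Koponen \cite{TK}. They take $\sigma=\{P,R\}$, with $P$ unary and $R$ binary. Their soft constraints are the boolean combinations of $P(x)$, $P(y)$ and $R(x,y)$ in which both variables occur. They show that a quadratic polynomial in one variable decides between a 0-1 law, a convergence law with limits in $\{0,\frac12,1\}$, and nonconvergence, and that the three possibilities occur with arbitrarily close weights.

We allow any number of further relation symbols, atoms such as $R(y,x)$, $R(x,x)$ and $x=y$, and constraints with one variable. From \cite{TK} we take the plan of conditioning on a colouring, the observation that a colour class of logarithmic size destroys convergence, and the way of coding the subsets of such a class. The main new difficulty is that several colour distributions can compete, each of them possibly a degenerate maximum. Their weights must then be found up to a factor $1+o(1)$. This competition produces case (3), which does not occur in the family of \cite{TK}.

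Koponen \cite{Kop} studies other asymptotic properties of MLNs, and \cite{TK2} proves a 0-1 law for graphs with soft clique constraints. Limits of particular ground atoms are considered in \cite{Mittal,Poole,Wei}, and projective two-variable MLNs in \cite{MS}. General convergence laws are known for directed models; see for example \cite{Jae,Kop20}.

Several of our tools have a history. The formula for the colour counts in Proposition~\ref{prop:indep} is standard in lifted inference \cite{BVGS}. Theta series that depend on a residue class of $n$ appear in Wright's enumeration of coloured graphs \cite{Wri}. The addition formula \eqref{eq:addition} is classical, and the rank bound that it implies is familiar from the theory of Somos sequences \cite{BEH,GS}. We use that bound to reduce the convergence law to finitely many equations. Refuting convergence by interpreting arithmetic goes back to Kaufmann and Shelah \cite{KS}. The use of a very small set and the function $\log^*$ follows Shelah and Spencer \cite{SS}; see also \cite{HS}.

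\section{Random coloured structures and the main results}

\noindent
{\em From now on $\sigma$ contains a symbol $R$ of arity at least 2, and $q:=2^{|\sigma|}$.}

The {\em colour} of an element $a$ is the set of symbols of $\sigma$ that hold of the constant tuple $(a,\dots,a)$. We number the colours $1,\dots,q$, and $\col_i(x)$ is a quantifier-free formula saying that $x$ has colour $i$.

In Section~\ref{sec:detail} we attach to each 2-MLN a finite nonempty set of probability vectors on $[q]$, its {\em phases}. They are found by maximizing a quadratic form and breaking ties by entropy. A phase is {\em critical} if the form has derivative zero towards a colour that the phase does not use. If no phase is critical, those at which a certain Hessian has least rank are called {\em dominant}. Each dominant phase $\alpha$ has an explicit {\em share} $p_\alpha(n)$, a ratio of theta series.

\begin{theor}\label{thm:main}
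Let $\MM$ be a 2-MLN over $\sigma$. In terms of the cases in Section~\ref{sec:cases}, the sequence $(\PP_n^\MM:n\in\NN^+)$ is
\begin{itemize}
\item in case (1) if and only if no phase is critical and exactly one phase is dominant;
\item in case (2) if and only if no phase is critical, at least two phases are dominant, and
\begin{equation}\label{eq:test}
p_\alpha(1)=p_\alpha(2)=\dots=p_\alpha(2^q)\quad\text{for every dominant phase }\alpha;
\end{equation}
\item in case (3) if and only if no phase is critical and \eqref{eq:test} fails;
\item in case (4) if and only if some phase is critical.
\end{itemize}
\end{theor}

\begin{proof}
The four conditions cover all possibilities. By Theorems~\ref{thm:laws}, \ref{thm:test} and~\ref{thm:critical}, each condition implies the corresponding case. The converses follow because the cases are mutually exclusive.
\end{proof}

The boundary of case (4) is also the boundary of decidability.

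\begin{theor}\label{thm:decide}
Let $\MM$ be a 2-MLN over $\sigma$. In cases (1)--(3) the almost sure theory is decidable, and for each first-order sentence $\psi$ there is a set $\Pi_\psi$ of dominant phases with
\[
\PP^\MM_n(\psi)=\sum_{\alpha\in\Pi_\psi}p_\alpha(n)+o(1).
\]
In case (4) no algorithm separates the sentences with limit probability 1 from those with limit probability 0.
\end{theor}

\begin{proof}
Combine Theorems~\ref{thm:main}, \ref{thm:laws} and~\ref{thm:critical}.
\end{proof}

The new phenomena are already present over the signature of \cite{TK}.

\begin{theor}\label{thm:examples}
Let $\sigma=\{P,R\}$, with $P$ unary and $R$ binary. There is a list of 20 quantifier-free soft constraints in at most two variables with the following properties.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there are four nonnegative weight vectors, differing by less than $\varepsilon$ in each coordinate, that give cases (1), (2), (3) and (4), respectively.
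\item[(b)] There is a real analytic curve $w:\RR\to(0,\infty)^{20}$ such that $w(t)$ gives case (2) for irrational $t$ and case (3) for rational $t$.
\item[(c)] There is a sentence $\psi$ such that every number in $(0,1)$ is the limit probability of $\psi$ for some nonnegative weights in case (2).
\end{enumerate}
\end{theor}

\begin{proof}
See Example~\ref{ex:curve}.
\end{proof}

\section{Detailed results for 2-MLNs}\label{sec:detail}

Fix a 2-MLN $\MM$ and write $\PP_n=\PP_n^\MM$. The {\em pattern} of a set $X$ of elements lists the truth values of the ground atoms whose set of arguments is exactly $X$. The {\em link} of an ordered pair $(a,a')$ of distinct elements is the pattern of $\{a,a'\}$, with $a$ written as $x$ and $a'$ as $y$.

Let $\omega_i$ be the total weight of the soft constraints that hold when all their variables denote one element of colour $i$. Suppose that $a\ne a'$ have colours $i,j$ and link $\tau$. Let $\omega_{ij}(\tau)$ be the total weight of the constraints $\varphi(x,y)$ satisfied by $(a,a')$, plus the total weight of those satisfied by $(a',a)$. Put
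\[
A_{ij}:=\ln\sum_\tau e^{\omega_{ij}(\tau)},\qquad b_i:=\omega_i-\tfrac12A_{ii}.
\]
Reversing links shows that the matrix $A$ is symmetric.

\begin{defin}
On the simplex $\Delta$ of probability vectors in $\RR^q$ define
\[
f(\alpha):=\tfrac12\alpha^TA\alpha,\qquad g(\alpha):=b\cdot\alpha-\sum_i\alpha_i\ln\alpha_i,
\]
where $0\ln0=0$. Let $f^*$ be the maximum of $f$, let $F^{\max}$ be the set where it is attained, and let $g^*$ be the maximum of $g$ on $F^{\max}$. A {\em phase} is a point $\alpha\in F^{\max}$ with $g(\alpha)=g^*$. For a phase $\alpha$ put
\[
S_\alpha:=\{i:\alpha_i>0\},\qquad T_\alpha:=\{j\notin S_\alpha:(A\alpha)_j=2f^*\}.
\]
The phase is {\em critical} if $T_\alpha\neq\emptyset$.
\end{defin}

Let $Q(y):=-y^TAy$. To a phase $\alpha$ we attach a closed cone and a subspace of it:
\begin{align*}
U_\alpha&:=\Big\{y\in\RR^q:\sum_iy_i=0,\ \ y_j\ge0\text{ for }j\in T_\alpha,\ \ y_j=0\text{ for }j\notin S_\alpha\cup T_\alpha\Big\},\\
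V_\alpha&:=\{y\in U_\alpha:y_j=0\text{ for }j\in T_\alpha\}.
\end{align*}
We drop the subscript $\alpha$ when the phase is understood.

\begin{lem}\label{lem:phases}
Let $\alpha$ be a phase.
\begin{enumerate}
\item[(a)] $(A\alpha)_j\le2f^*$ for all $j$, with equality exactly for $j\in S\cup T$.
\item[(b)] If $\beta$ is a phase and $S_\beta\subseteq S_\alpha$, then $\beta=\alpha$. In particular there are finitely many phases.
\item[(c)] If $y\in U$, then $Q(y)\ge0$, and $f(\alpha+ty)=f^*-\frac12t^2Q(y)$ whenever $\alpha+ty\in\Delta$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The derivative of $f$ at $\alpha$ in the direction $\ee_j-\alpha$ is $(A\alpha)_j-2f^*$, so this number is at most 0. Since $\sum_j\alpha_j(A\alpha)_j=2f^*$, it vanishes for $j\in S$.

(b) By (a) we have $\beta^TA\alpha=2f^*$, so $f=f^*$ on the segment from $\alpha$ to $\beta$. If $\alpha\ne\beta$, strict concavity gives $g>g^*$ at the midpoint, which is impossible.

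(c) By (a) we have $y^TA\alpha=0$, which gives the formula. As $\alpha+ty\in\Delta$ for small $t>0$, it follows that $Q(y)\ge0$.
\end{proof}

\begin{defin}\label{def:theta}
Let $\alpha$ be a phase and $s:=|S|$. Give $V$ the inner product $\langle y,y'\rangle:=\sum_{i\in S}y_iy_i'/\alpha_i$. Choose a basis $v_1,\dots,v_{s-1}$ of $V$, orthonormal for this product, such that
\[
Q\Big(\sum_\nu t_\nu v_\nu\Big)=\sum_\nu\lambda_\nu t_\nu^2,\qquad\lambda_1,\dots,\lambda_r>0,\qquad\lambda_\nu=0\text{ for }\nu>r.
\]
The number $r=r_\alpha$ is the {\em rank} of $\alpha$. The vectors $v_\nu$ with $\nu>r$ span $K:=\{y\in V:Q(y)=0\}$. Put
\[
\Gamma:=\sum_{\nu\le r}\lambda_\nu^{-1}v_\nu v_\nu^T,\qquad
\ell_i:=\begin{cases}b_i-\ln\alpha_i-1&\text{if }i\in S,\\ b_i&\text{if }i\notin S.\end{cases}
\]
Let $i_0:=\min S$, let $\Lambda_0$ be the lattice of integer vectors supported on $S\setminus\{i_0\}$, and let
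\[
\Lambda:=\{z\in\Lambda_0:z\cdot y=0\text{ for all }y\in K\}.
\]
The {\em theta sequence} of $\alpha$ is
\[
\Theta_\alpha(n):=\frac{\exp(\frac12\ell^T\Gamma\ell)}{\sqrt{\lambda_1\cdots\lambda_r}}\ \vartheta_\alpha(n\alpha+\Gamma\ell),\qquad
\vartheta_\alpha(\xi):=\sum_{z\in\Lambda}e^{-2\pi^2z^T\Gamma z+2\pi\ii\,z\cdot\xi}.
\]
\end{defin}

\begin{lem}\label{lem:positive}
The lattice $\Lambda$ has rank at most $r$. The series for $\vartheta_\alpha$ converges absolutely, and its sum is a continuous, $\ZZ^q$-periodic, strictly positive function on $\RR^q$. Hence $\Theta_\alpha(n)$ lies between two positive constants.
\end{lem}

\begin{proof}
The map $z\mapsto(z\cdot v_\nu)_{\nu<s}$ is injective on the real span of $\Lambda_0$. Indeed, a vector in its kernel is constant on $S$ and vanishes at $i_0$. On the span of $\Lambda$ the coordinates with $\nu>r$ vanish. So this span has dimension $\rho\le r$, and $\Gamma$ is positive definite on it.

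In a basis of $\Lambda$ the series becomes $\sum_{k\in\ZZ^\rho}\exp(-2\pi^2k^TGk+2\pi\ii\,k\cdot\zeta)$, with $G$ positive definite and $\zeta\in\RR^\rho$. It converges absolutely and uniformly. By Poisson summation it equals $\sum_{k\in\ZZ^\rho}\phi_G(\zeta+k)>0$, where $\phi_G$ is the centred normal density with covariance $G$. For $\rho=0$ the sum is 1.
\end{proof}

\begin{defin}
Suppose that no phase is critical. A phase is {\em dominant} if its rank is least among all phases. The {\em share} of a dominant phase $\alpha$ is
\[
p_\alpha(n):=\Theta_\alpha(n)\Big/\sum_{\beta\text{ dominant}}\Theta_\beta(n).
\]
\end{defin}

\subsection{Results}

The logical results rest on a description of the colour classes.

\begin{theor}[Asymptotic colour distribution]\label{thm:colour}
There are $\eta,d,D>0$ such that the following hold.
\begin{enumerate}
\item[(a)] Suppose that no phase is critical, and let $\alpha$ be dominant. Let $\mbX_n^\alpha$ be the event that each colour in $S_\alpha$ occurs at least $\eta n$ times and no other colour occurs. Then $\PP_n(\mbX_n^\alpha)=p_\alpha(n)+o(1)$.
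\item[(b)] Suppose that some phase is critical. Then a.a.s.\ there is a set $S$ of colours, each occurring at least $\eta n$ times, such that the number of elements with colours outside $S$ is between $d\ln n$ and $D\ln n$.
\end{enumerate}
\end{theor}

\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

For nonempty $S\subseteq[q]$, the theory $\Th_S$ says that all colours belong to $S$, and it contains the following {\em extension axioms}:
\begin{quote}
for all distinct $x_1,\dots,x_k$ there is a further element $y$ of colour $i$ such that $X\cup\{y\}$ has a prescribed pattern for each nonempty $X\subseteq\{x_1,\dots,x_k\}$.
\end{quote}
There is one axiom for each $k\ge0$, each $i\in S$ and each choice of patterns.

\begin{theor}[Logical convergence laws]\label{thm:laws}
Suppose that no phase is critical.
\begin{enumerate}
\item[(a)] For every first-order sentence $\psi$,
\[
\PP_n(\psi)=\sum_{\alpha\text{ dominant},\ \Th_{S_\alpha}\models\psi}p_\alpha(n)+o(1).
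\]
\item[(b)] The sequence $(\PP_n)$ converges in mean, and its almost sure theory is decidable.
\item[(c)] It has a convergence law if and only if all shares are constant on $\NN^+$.
\item[(d)] It has a 0-1 law if and only if there is only one dominant phase.
\end{enumerate}
\end{theor}

\begin{theor}[A finite test]\label{thm:test}
Suppose that no phase is critical. If all shares are constant on $[2^q]$, then they are constant on $\NN^+$.
\end{theor}

Both theorems are proved in Section~\ref{sec:laws}. The next one is proved in Appendix~\ref{app:nonconv}.

\begin{theor}[Nonconvergence in mean]\label{thm:critical}
Suppose that some phase is critical. Then there is a first-order sentence $\chi$ such that $\frac1N\sum_{n\le N}\PP_n(\chi)$ has lower limit 0 and upper limit 1. Moreover, no decidable set contains all sentences with limit probability 1 and none with limit probability 0.
\end{theor}

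\begin{exam}\label{ex:curve}
We prove Theorem~\ref{thm:examples}. Here $q=4$. Take the soft constraints $\col_i(x)$ with weights $w_i$, and $\col_i(x)\wedge\col_j(y)$ with weights $w_{ij}=w_{ji}$. Then
\[
A_{ij}=2w_{ij}+\ln4,\qquad b_i=w_i-\ln2.
\]
So every symmetric $A$ and every $b$ is realized by some $w\in\RR^{20}$. Adding $1+\|w\|^2$ to all 20 weights makes them positive and does not change $\PP_n$. This operation is analytic, so it suffices to specify $A$ and $b$.

\smallskip
{\em The curve.} Fix an irrational $\gamma\in(0,1)$ and put
\[
M(\theta):=(1-\gamma)e^{-\gamma\theta}+\gamma e^{(1-\gamma)\theta}.
\]
This function is strictly convex, has minimum $M(0)=1$, and tends to infinity at $\pm\infty$. On the bounded interval $\{M<2\}$, the function $-M'/(2-M)$ has negative derivative and takes every real value. Hence the equation
\[
t-\gamma=-M'(\theta)/(2-M(\theta))
\]
defines an analytic function $\theta=\theta(t)$ from $\RR$ onto that interval. For $\kappa>0$ and $t\in\RR$ let
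\begin{align*}
u&:=(-\gamma,\ 1-\gamma,\ 0,\ t-\gamma),\qquad A:=-\kappa\,(uu^T+\ee_3\ee_4^T+\ee_4\ee_3^T),\\
b=b(t)&:=\big(\ln(1-\gamma),\ \ln\gamma,\ 0,\ \ln(2-M(\theta))-\theta u_4\big).
\end{align*}

\smallskip
{\em The phases.} We have $f(\beta)=-\frac\kappa2(u\cdot\beta)^2-\kappa\beta_3\beta_4$. The probability vectors
\[
\alpha:=\tfrac12(1-\gamma,\ \gamma,\ 1,\ 0),\qquad
\alpha':=\tfrac12\big((1-\gamma)e^{-\gamma\theta},\ \gamma e^{(1-\gamma)\theta},\ 0,\ 2-M(\theta)\big)
\]
are orthogonal to $u$. So $f^*=0$ and $F^{\max}=\{\beta\in\Delta:u\cdot\beta=0,\ \beta_3\beta_4=0\}$.

On the support of $\alpha$ we have $b_i=\ln(2\alpha_i)$, and on the support of $\alpha'$ we have $b_i=\ln(2\alpha_i')-\theta u_i$. Thus for $\beta\in F^{\max}$,
\[
g(\beta)=\begin{cases}\ln2-\sum_{i\ne4}\beta_i\ln(\beta_i/\alpha_i)&\text{if }\beta_4=0,\\
\ln2-\sum_{i\ne3}\beta_i\ln(\beta_i/\alpha_i')&\text{if }\beta_3=0.\end{cases}
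\]
By Gibbs' inequality the phases are exactly $\alpha$ and $\alpha'$. Neither is critical, because $(A\alpha)_4=-\kappa\alpha_3<0$ and $(A\alpha')_3=-\kappa\alpha_4'<0$. On both $V_\alpha$ and $V_{\alpha'}$ we have $Q(y)=\kappa(u\cdot y)^2$. So both phases have rank 1 and are dominant.

\smallskip
{\em The theta sequences.} Put $\mu:=\sum_i\alpha_iu_i^2$ and $\mu':=\sum_i\alpha_i'u_i^2$. For $\alpha$ we can take $v_1=(\alpha_iu_i)_i/\sqrt\mu$, which gives $\lambda_1=\kappa\mu$ and $\ell^T\Gamma\ell=0$. For $\alpha'$ the same calculation gives $\lambda_1=\kappa\mu'$ and $\ell^T\Gamma\ell=\theta^2/\kappa$.

In both cases, a vector supported on $S$ is orthogonal to $K$ exactly when its restriction to $S$ is a linear combination of $u$ and $(1,1,1,1)$, restricted to $S$. Since $i_0=1$, the two lattices are
\[
\Lambda_\alpha=\ZZ^4\cap\RR(0,1,\gamma,0)=\{0\},\qquad\Lambda_{\alpha'}=\ZZ^4\cap\RR(0,1,0,t).
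\]
Therefore
\begin{equation}\label{eq:ratio}
\frac{\Theta_{\alpha'}(n)}{\Theta_\alpha(n)}=e^{\theta^2/(2\kappa)}\sqrt{\mu/\mu'}\ \vartheta_{\alpha'}(n\alpha'+\Gamma\ell),
\end{equation}
where $\Gamma$ and $\ell$ belong to $\alpha'$.

\smallskip
{\em Part (b).} Fix $\kappa$. If $t$ is irrational, then $\Lambda_{\alpha'}=\{0\}$ and the last factor in \eqref{eq:ratio} is 1. By Theorem~\ref{thm:laws} we are in case (2).

If $t$ is rational with least denominator $N$, then $\Lambda_{\alpha'}$ is generated by $z=N(0,1,0,t)$, and $z\cdot\alpha'=N\gamma$. The last factor in \eqref{eq:ratio} is then a continuous 1-periodic function of $nN\gamma$. This function is not constant, as its first Fourier coefficient is nonzero. The numbers $nN\gamma$ are dense modulo 1, so the shares are not constant and we are in case (3).

\smallskip
{\em Part (a).} If $A=0$, the only phase has full support, so we are in case (1). If $A=-\kappa\ee_4\ee_4^T$, every phase $\beta$ has $\beta_4=0$ and $A\beta=0$. It is therefore critical, and we are in case (4). Use $b(0)$ in these two networks, and compare them with the networks above for $t=0$ and for an irrational $t$. As $\kappa$ and $t$ tend to 0, all four pairs $(A,b)$ tend to $(0,b(0))$.

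\smallskip
{\em Part (c).} For irrational $t\ne\gamma$, the sentence $\exists x\,\col_4(x)$ has limit probability $\rho/(1+\rho)$, where $\rho=e^{\theta^2/(2\kappa)}\sqrt{\mu/\mu'}$ and $\theta\ne0$. As $\kappa$ varies, $\rho$ takes every value above $\sqrt{\mu/\mu'}$. The number $\mu$ does not depend on $t$, whereas
\[
\mu'\ge\alpha_4'u_4^2=\tfrac12|M'(\theta)|\,|t-\gamma|\to\infty\qquad\text{as }t\to\infty.
\]
So every $\rho>0$ occurs.
\end{exam}

\begin{rem}[The family of \cite{TK}]
For those networks $f$ depends only on the proportion of elements that satisfy $P$, and it is the polynomial used in \cite{TK}. A critical phase exists exactly when this polynomial is nonconstant and has its maximum at an endpoint with derivative zero. There are two phases exactly when its maximizers are 0 and 1. Both then have rank 0 and theta sequence 1, which explains the limit $\frac12$. Thus Theorem~\ref{thm:main} contains the classification in \cite{TK}, and shows that the nonconvergent networks found there fail to converge even in mean.
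\end{rem}

\begin{rem}[The form of the criterion]
As in \cite{TK}, the criterion involves exact comparisons of real numbers. For given soft constraints, the conditions for cases (1) and (4) can be written as first-order statements about the weights in $\RR_{\exp}=(\RR,+,\cdot,<,\exp)$. The theory of $\RR_{\exp}$ is decidable if Schanuel's conjecture holds \cite{MW}. Under that conjecture these two cases are therefore decidable for rational weights. We do not claim an algorithm for the equations \eqref{eq:test}.

No condition expressible in $\RR_{\exp}$ can replace \eqref{eq:test}. Every subset of $\RR$ definable in $\RR_{\exp}$ is a finite union of points and intervals \cite{Wil}. The curve in Example~\ref{ex:curve} is definable, and it meets case (2) exactly at the irrationals.
\end{rem}

\subsection{Outline of proofs}

Section~\ref{sec:indep} splits $\PP_n$ into a distribution of colour counts and independent choices of patterns. Section~\ref{sec:laws} treats the logic when no phase is critical and proves the finite test. Appendices~\ref{app:Z} and~\ref{app:limit} prove Theorem~\ref{thm:colour}, without using Section~\ref{sec:laws}. They show that the phases are tied to leading order. A critical phase then gains a factor $\exp(c\ln^2n)$, while a noncritical phase of rank $r$ carries the factor $n^{-r/2}\Theta_\alpha(n)$. Appendix~\ref{app:nonconv} interprets second-order logic inside a set of logarithmic size.

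\subsection{Some more notation}

The {\em count vector} of a structure lists the sizes of its colour classes. Let $\mbN_n:=\{m\in\NN^q:\sum_im_i=n\}$, a set of at most $(n+1)^q$ vectors. Put
\[
Z_n(m):=\frac{n!}{m_1!\cdots m_q!}\exp\big(\tfrac12m^TAm+b\cdot m\big),\qquad Z_n:=\sum_{m\in\mbN_n}Z_n(m),
\]
and $L_n:=n^2f^*+ng^*$.

\section{Independence of patterns, conditioned on a colouring}\label{sec:indep}

\begin{prop}\label{prop:indep}
The count vector equals $m$ with probability $Z_n(m)/Z_n$. There is $\delta\in(0,1)$ such that, conditioned on any colouring of $[n]$, the patterns of the sets with at least two elements are mutually independent, and each possible pattern has probability at least $\delta$.
\end{prop}

\begin{proof}
A structure is a free choice of a colouring $c:[n]\to[q]$ and of one pattern for each set with at least two elements. Sorting the groundings of the soft constraints by the elements they mention gives
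\[
\sum_{(\varphi,w)\in\MM}w|\varphi(\mcA)|=\sum_a\omega_{c(a)}+\sum_{a<a'}\omega_{c(a)c(a')}(\tau(a,a')),
\]
where $\tau(a,a')$ is the link of $(a,a')$. For fixed $c$ the distribution is thus a product. A pair with colours $i,j$ has link $\tau$ with probability $\exp(\omega_{ij}(\tau)-A_{ij})$, and the patterns of larger sets are uniform. Only finitely many probabilities occur, and all are positive, so $\delta$ exists.

Now sum over the patterns. Up to a factor that depends only on $n$, a colouring with count vector $m$ has weight
\[
\exp\Big(\sum_a\omega_{c(a)}+\sum_{a<a'}A_{c(a)c(a')}\Big)=\exp\big(\tfrac12m^TAm+b\cdot m\big).\qedhere
\]
\end{proof}

\section{Proofs of convergence laws}\label{sec:laws}

In this section no phase is critical. The first lemma is Fagin's argument \cite{Fag}; compare \cite[Section~4.2]{EF} and \cite[Section~5]{TK}.

\begin{lem}\label{lem:fagin}
Let $\alpha$ be dominant. The theory $\Th_{S_\alpha}$ is consistent, complete and decidable. The probability $\PP_n(\psi\mid\mbX_n^\alpha)$ tends to 1 if $\Th_{S_\alpha}\models\psi$, and to 0 otherwise.
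\end{lem}

\begin{proof}
Condition on a colouring compatible with $\mbX_n^\alpha$. Take an extension axiom with $k$ universal variables and fix their values. There are at least $\eta n-k$ candidates for $y$. By Proposition~\ref{prop:indep} they succeed independently, each with probability at least $\delta^{2^k}$. So the axiom fails with probability at most $n^k(1-\delta^{2^k})^{\eta n-k}$, which tends to 0 uniformly in the colouring.

By compactness the theory is consistent, and each of its consequences has conditional probability tending to 1. Its models are infinite, and a back-and-forth construction with the extension axioms makes any two countable models isomorphic. So it is complete. Being recursively axiomatized, it is decidable.
\end{proof}

\begin{lem}\label{lem:ap}
Each share $p_\alpha(n)$ is bounded away from 0, and its averages over $[N]$ converge as $N\to\infty$. If $p_\alpha(n)$ converges, then it is constant.
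\end{lem}

\begin{proof}
By Lemma~\ref{lem:positive} we have $p_\alpha(n)=G(n\xi)$, where $G$ is a positive continuous function on a torus and $\xi$ is the concatenation of the dominant phases. This gives the lower bound. The averages converge when $G$ is a trigonometric polynomial, and hence for every continuous $G$ by uniform approximation.

By Dirichlet's approximation theorem there are integers $n_j\to\infty$ with $n_j\xi\to0$ in the torus. For each $n$ we then have $p_\alpha(n+n_j)\to p_\alpha(n)$. So if the sequence has a limit, every term equals that limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:laws}]
The events $\mbX_n^\alpha$ are disjoint by Lemma~\ref{lem:phases}(b). Their union holds a.a.s.\ by Theorem~\ref{thm:colour}(a), since the shares sum to 1. Now (a) follows from Lemma~\ref{lem:fagin}.

By (a) and Lemma~\ref{lem:ap}, the averages of $\PP_n(\psi)$ converge. Also, $\psi$ holds a.a.s.\ exactly when $\Th_{S_\alpha}\models\psi$ for all dominant $\alpha$, and this is decidable. This proves (b).

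The conditions in (c) and (d) are sufficient by (a). For necessity, let $\psi_\alpha$ say that the set of colours that occur is $S_\alpha$. Then $\PP_n(\psi_\alpha)=p_\alpha(n)+o(1)$. By Lemma~\ref{lem:ap} this converges only if $p_\alpha$ is constant. If there are at least two dominant phases, then $p_\alpha$ is bounded away from both 0 and 1, so there is no 0-1 law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
We may assume that there are at least two dominant phases. By Lemma~\ref{lem:phases}(b) none has full support, so their common rank satisfies $r\le q-2$.

Let $\alpha$ be dominant. For a coset $E\in\Lambda/2\Lambda$ put
\[
\vartheta_E(\xi):=\sum_{z\in E}e^{-\pi^2z^T\Gamma z+2\pi\ii\,z\cdot\xi}.
\]
The map $(z,z')\mapsto(z+z',z-z')$ is a bijection from $\Lambda^2$ onto the set of pairs that are congruent modulo $2\Lambda$. Multiplying two series and using the parallelogram law, we get
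\begin{equation}\label{eq:addition}
\vartheta_\alpha(\xi+\xi')\,\vartheta_\alpha(\xi-\xi')=\sum_{E\in\Lambda/2\Lambda}\vartheta_E(\xi)\,\vartheta_E(\xi').
\end{equation}
Take $\xi=n\alpha+\Gamma\ell$ and $\xi'=n'\alpha$. It follows that the matrix
\[
\big(\Theta_\alpha(n+n')\,\Theta_\alpha(n-n')\big)_{n,n'\in\ZZ}
\]
has rank at most $|\Lambda/2\Lambda|\le2^r\le2^{q-2}$.

Let $\beta$ be another dominant phase and put $h:=2^{q-1}$. By hypothesis there is $c>0$ such that the positive sequences $X:=\Theta_\alpha$ and $Y:=c\,\Theta_\beta$ agree on $[2h]$. Suppose that they differ somewhere on $\NN^+$, and let $N>2h$ be the first such place. For $0\le i,j\le h$ define
\[
B_{ij}:=X(N-i+j)\,X(N-i-j)-Y(N-i+j)\,Y(N-i-j).
\]
The matrix $B$ is a difference of two matrices of rank at most $2^{q-2}$, so its rank is at most $h$.

If $j<i$, both arguments lie in $[N-1]$, so $B_{ij}=0$. On the diagonal,
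\[
B_{00}=X(N)^2-Y(N)^2\neq0,\qquad B_{ii}=\big(X(N)-Y(N)\big)X(N-2i)\ne0\quad(i\ge1).
\]
Thus $B$ is triangular of rank $h+1$, a contradiction. Hence all ratios $\Theta_\alpha/\Theta_\beta$ are constant on $\NN^+$, and so are the shares.
\end{proof}

\section{Conclusions}

For a quantifier-free two-variable MLN over a signature that is not purely unary, three questions settle which first-order limit law holds. Is some phase critical? Is there more than one phase of least rank? Do the equations \eqref{eq:test} hold? Convergence can fail for exactly two reasons. A critical phase creates a set of logarithmic size in which arithmetic can be interpreted. Otherwise, the integrality of the colour counts can move probability back and forth between phases, and a sentence of quantifier depth one already detects this.

The assumption on the signature is needed when a phase is critical. Over $\{P\}$, the constraint $\neg(P(x)\wedge P(y))$ with a positive weight has a critical phase. Yet it gives a 0-1 law, because both colour classes grow without bound. We have not classified purely unary networks with a critical phase, and our results do not cover hard constraints, quantified soft constraints, or three or more variables.

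\appendix

\section{Approximate expressions for $Z_n(m)$}\label{app:Z}

For a phase $\alpha$ and $y\in U$ put $k(y):=\sum_{j\in T}y_j$. The form $Q$ may vanish in some directions. The next lemma uses the maximality of $g$ to show that these directions are harmless.

\begin{lem}\label{lem:cone}
There are $c,C>0$ such that for every phase we have $\ell\cdot z=0$ for all $z\in K$, and
\[
\ell\cdot y-\tfrac12Q(y)\le C-c\,k(y)^2\qquad\text{for all }y\in U.
\]
\end{lem}

\begin{proof}
There are finitely many phases, so we may fix one. Let $z\in K$. By Lemma~\ref{lem:phases}(c), $\alpha+tz\in F^{\max}$ for small $|t|$. So the derivative of $g(\alpha+tz)$ at $t=0$, which is $\ell\cdot z$, vanishes.

If also $y\in U$, then $y+tz\in U$ for all real $t$. The affine function $Q(y+tz)=Q(y)-2t\,y^TAz$ is therefore nonnegative, and hence constant. Thus $Q$, $\ell$ and $k$ are invariant on $U$ under translation by $K$.

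Suppose that $y\in U$ and $Q(y)=0$. For small $t>0$ we have $\alpha+ty\in F^{\max}$ and
\[
g(\alpha+ty)=g^*+k(y)\,t\ln(1/t)+O(t).
\]
This cannot exceed $g^*$, so $k(y)=0$ and $y\in K$.

It follows that $Q$ is positive at all nonzero points of the closed cone $U\cap K^\perp$, where $K^\perp$ is the Euclidean orthogonal complement. By compactness, $Q(y)\ge c_1\|y\|^2$ on this cone for some $c_1>0$. Since $k(y)^2\le q\|y\|^2$, we get on the same cone
\[
\ell\cdot y-\tfrac12Q(y)\le\frac{\|\ell\|^2}{c_1}-\frac{c_1}4\|y\|^2\le\frac{\|\ell\|^2}{c_1}-\frac{c_1}{4q}k(y)^2.
\]
Invariance under $K$ extends the inequality between the outer terms to all of $U$.
\end{proof}

\begin{lem}\label{lem:upper}
Let $\alpha$ be a phase, and let $m\in\mbN_n$ be supported on $S\cup T$. Put $y:=m-n\alpha$ and $k:=\sum_{j\in T}m_j$. Then
\[
\ln Z_n(m)\le L_n+k\ln n-ck^2+C-\frac1{2n}\sum_{i\in S}y_i^2.
\]
\end{lem}

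\begin{proof}
Let $H(t):=-t\ln t$. The logarithm of the multinomial coefficient is at most $n\sum_iH(m_i/n)$. Since $H''\le-1$ on $(0,1]$, for $i\in S$ we have
\[
nH(m_i/n)\le nH(\alpha_i)-(\ln\alpha_i+1)y_i-y_i^2/(2n).
\]
For $j\in T$ we have $nH(m_j/n)\le m_j\ln n$. Also $y\in U$, so $\frac12m^TAm=n^2f^*-\frac12Q(y)$. Adding these relations and $b\cdot m=nb\cdot\alpha+b\cdot y$ gives
\[
\ln Z_n(m)\le L_n+k\ln n+\ell\cdot y-\tfrac12Q(y)-\frac1{2n}\sum_{i\in S}y_i^2.
\]
Now apply Lemma~\ref{lem:cone}.
\end{proof}

Stirling's formula gives, uniformly for $m\in\mbN_n$,
\begin{equation}\label{eq:stirling}
\ln Z_n(m)=n^2f(m/n)+ng(m/n)+O(\ln n).
\end{equation}

\begin{lem}\label{lem:lower}
We have $\ln Z_n\ge L_n-O(\ln n)$. If some phase is critical, there is $c_0>0$ such that $\ln Z_n\ge L_n+c_0\ln^2n$ for large $n$.
\end{lem}

\begin{proof}
Take a phase $\alpha$, and round $n\alpha$ to a vector $m^0\in\mbN_n$ supported on $S$ with $\|m^0-n\alpha\|=O(1)$. Then $n^2f(m^0/n)=n^2f^*+O(1)$ by Lemma~\ref{lem:phases}(c), and $ng(m^0/n)=ng^*+O(1)$. The first claim follows from \eqref{eq:stirling}.

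If $\alpha$ is critical, choose $i\in S$ and $j\in T$. Let $m:=m^0+k(\ee_j-\ee_i)$, where $k:=\lfloor\varepsilon\ln n\rfloor$. Then $m-n\alpha$ lies in $U$ and has norm $O(k+1)$. So, with $C_1$ independent of $\varepsilon$,
\[
n^2f(m/n)\ge n^2f^*-C_1(k+1)^2,\qquad ng(m/n)=ng^*+k\ln(n/k)+O(k+1).
\]
By \eqref{eq:stirling}, $\ln Z_n(m)\ge L_n+(\varepsilon-C_1\varepsilon^2-o(1))\ln^2n$. Choose $0<\varepsilon<1/C_1$.
\end{proof}

\section{Limit behaviour of the colour counts}\label{app:limit}

Fix $\eta>0$ so small that the following hold for every phase $\alpha$:
\begin{itemize}
\item $\alpha_i>2\eta$ for all $i\in S$;
\item all other phases are at distance more than $2\eta$ from $\alpha$;
\item $(A\beta)_i-(A\beta)_j\ge\eta$ whenever $\|\beta-\alpha\|<\eta$, $i\in S$ and $j\notin S\cup T$.
\end{itemize}
This is possible by Lemma~\ref{lem:phases}. Let $\mbN_n(\alpha)$ be the set of $m\in\mbN_n$ that are supported on $S\cup T$ and satisfy $\|m/n-\alpha\|<\eta$. These sets are disjoint, and $m_i\ge\eta n$ for $m\in\mbN_n(\alpha)$ and $i\in S$.

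\begin{lem}\label{lem:local}
The count vector a.a.s.\ belongs to $\mbN_n(\alpha)$ for some phase $\alpha$.
\end{lem}

\begin{proof}
There are polynomially many count vectors. It is therefore enough to show that $Z_n(m)/Z_n$ is exponentially small, uniformly over the $m$ outside these sets.

The points of $\Delta$ at distance at least $\eta$ from all phases form a compact set. On it the continuous function $\max(f^*-f,\,g^*-g)$ is positive, and hence at least some $\varepsilon>0$. If $m/n$ is in this set and $n$ is large, \eqref{eq:stirling} gives $\ln Z_n(m)\le L_n-\varepsilon n+O(\ln n)$. Lemma~\ref{lem:lower} then gives the required bound.

It remains to consider $m$ with $\|m/n-\alpha\|<\eta$ and $m_j\ge1$ for some $j\notin S\cup T$. Choose $i\in S$ and put $m':=m+\ee_i-\ee_j$. Then
\[
\frac{Z_n}{Z_n(m)}\ge\frac{Z_n(m')}{Z_n(m)}=\frac{m_j}{m_i+1}\,e^{(Am)_i-(Am)_j+O(1)}\ge\frac1n\,e^{\eta n-O(1)}.\qedhere
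\]
\end{proof}

\begin{prop}\label{prop:theta}
If the phase $\alpha$ is not critical, then
\[
\sum_{m\in\mbN_n(\alpha)}Z_n(m)=e^{L_n}\,n^{-r/2}\big(\Theta_\alpha(n)+o(1)\big).
\]
\end{prop}

\begin{proof}
If $s=1$, the sum has the single term $e^{L_n}$, while $r=0$ and $\Theta_\alpha=1$. Assume that $s\ge2$. Let $Y_n\subseteq V$ be the set of vectors $m-n\alpha$, where $m\in\ZZ^q$ is supported on $S$ and has sum $n$. For $y\in V$ define
\[
G_n(y):=(2\pi n)^{-(s-1)/2}\Big(\prod_{i\in S}\alpha_i\Big)^{-1/2}\exp\Big(\ell\cdot y-\tfrac12Q(y)-\frac{\langle y,y\rangle}{2n}\Big).
\]

{\em Step 1: reduction to a Gaussian sum.} Suppose that $y=m-n\alpha\in Y_n$ and $\|y\|\le n^{3/5}$. For large $n$ we have $m\in\mbN_n(\alpha)$, and Taylor's formula gives
\[
ng(m/n)=ng^*+\ell\cdot y-\frac{\langle y,y\rangle}{2n}+O(n^{-1/5}).
\]
By Stirling's formula and Lemma~\ref{lem:phases}(c), $Z_n(m)=(1+o(1))e^{L_n}G_n(y)$ uniformly in this range.

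Lemma~\ref{lem:upper} gives $e^{-L_n}Z_n(m)=O(e^{-\|y\|^2/(2n)})$ on $\mbN_n(\alpha)$. Lemma~\ref{lem:cone} and the inequality $\langle y,y\rangle\ge\|y\|^2$ give the same bound for $G_n(y)$ on $V$. So the terms with $\|y\|>n^{3/5}$ contribute $O(\exp(-n^{1/6}))$ to each of the two sums, and
\begin{equation}\label{eq:gauss}
e^{-L_n}\sum_{m\in\mbN_n(\alpha)}Z_n(m)=(1+o(1))\sum_{y\in Y_n}G_n(y)+O\big(\exp(-n^{1/6})\big).
\end{equation}

{\em Step 2: Poisson summation.} Use the $y_i$ with $i\in S\setminus\{i_0\}$ as coordinates on $V$. Then $Y_n$ is the integer lattice translated by $-n(\alpha_i)_{i\in S\setminus\{i_0\}}$, so
\[
\sum_{y\in Y_n}G_n(y)=\sum_{z\in\Lambda_0}\widehat G_n(z)\,e^{-2\pi\ii\,nz\cdot\alpha},\qquad\widehat G_n(z):=\int G_n(y)e^{-2\pi\ii\,z\cdot y}\,dy.
\]
In these coordinates the matrix of $\langle\cdot,\cdot\rangle$ is the diagonal matrix with entries $1/\alpha_i$, plus the matrix with all entries $1/\alpha_{i_0}$. Its determinant is $\prod_{i\in S}\alpha_i^{-1}$. The substitution $y=\sum_\nu t_\nu v_\nu$ therefore has Jacobian $\prod_{i\in S}\alpha_i^{1/2}$, and it splits the integral into one-dimensional Gaussian integrals. This gives
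\[
\widehat G_n(z)=\prod_{\nu=1}^{s-1}\frac1{\sqrt{1+n\lambda_\nu}}\exp\left(\frac{(\ell\cdot v_\nu-2\pi\ii\,z\cdot v_\nu)^2}{2(\lambda_\nu+1/n)}\right).
\]

{\em Step 3: passage to the limit.} For $\nu>r$ we have $\lambda_\nu=0$, and $\ell\cdot v_\nu=0$ by Lemma~\ref{lem:cone}. The factor with index $\nu$ is then $\exp(-2\pi^2n(z\cdot v_\nu)^2)$. So $n^{r/2}\widehat G_n(z)\to0$ for $z\in\Lambda_0\setminus\Lambda$, while for $z\in\Lambda$,
\[
n^{r/2}\widehat G_n(z)\to\frac{\exp(\frac12\ell^T\Gamma\ell)}{\sqrt{\lambda_1\cdots\lambda_r}}\ e^{-2\pi^2z^T\Gamma z-2\pi\ii\,z^T\Gamma\ell}.
\]
For all $n\ge1$ and $z\in\Lambda_0$ we also have
\[
\big|n^{r/2}\widehat G_n(z)\big|\le\frac{\exp(\frac12\ell^T\Gamma\ell)}{\sqrt{\lambda_1\cdots\lambda_r}}\exp\Big(-2\pi^2\sum_{\nu=1}^{s-1}\frac{(z\cdot v_\nu)^2}{\lambda_\nu+1}\Big).
\]
This bound is summable over $\Lambda_0$, by the injectivity shown in the proof of Lemma~\ref{lem:positive}. By dominated convergence, the sum over $z$ of the absolute differences between $n^{r/2}\widehat G_n(z)$ and its limit tends to 0. Replacing $z$ by $-z$, we conclude that $n^{r/2}\sum_{y\in Y_n}G_n(y)=\Theta_\alpha(n)+o(1)$. As $\Theta_\alpha$ is bounded, \eqref{eq:gauss} completes the proof.
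\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:colour}]
(a) By Lemma~\ref{lem:local} and Proposition~\ref{prop:theta},
\[
Z_n=(1+o(1))\,e^{L_n}\sum_{\beta\text{ a phase}}n^{-r_\beta/2}\big(\Theta_\beta(n)+o(1)\big).
\]
Each $\Theta_\beta$ lies between positive constants, so the phases that are not dominant are negligible. For dominant $\alpha$, the count vector is therefore in $\mbN_n(\alpha)$ with probability $p_\alpha(n)+o(1)$. This event implies $\mbX_n^\alpha$. Since the events $\mbX_n^\alpha$ are disjoint and the shares sum to 1, the claim follows.

(b) Let $m\in\mbN_n(\alpha)$ and $k:=\sum_{j\notin S_\alpha}m_j$. If $k\ln n-ck^2<\frac12c_0\ln^2n$, then Lemmas~\ref{lem:upper} and~\ref{lem:lower} give
\[
Z_n(m)/Z_n\le\exp\big(C-\tfrac12c_0\ln^2n\big).
\]
The total probability of these at most $(n+1)^q$ vectors tends to 0. By Lemma~\ref{lem:local}, the count vector a.a.s.\ lies in some $\mbN_n(\alpha)$ and satisfies $k\ln n-ck^2\ge\frac12c_0\ln^2n$. This forces $\frac12c_0\ln n\le k\le c^{-1}\ln n$. Take $S=S_\alpha$.
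\end{proof}

\section{Proof of Theorem~\ref{thm:critical}}\label{app:nonconv}

Suppose that some phase is critical. The set of rare colours may be random, and we know the number of rare elements only up to a constant factor. So our sentences must identify the rare colours, and must be insensitive to the exact number of rare elements.

Condition on a colouring as in Theorem~\ref{thm:colour}(b). All estimates below are uniform over such colourings. For $J\subseteq[q]$ let $B_J$ be the set of elements with colours in $J$. Put $J_0:=[q]\setminus S$, $B:=B_{J_0}$ and $k:=|B|$, so that $d\ln n\le k\le D\ln n$.

Write $E(x,y)$ for $R(x,y,\dots,y)$. By Proposition~\ref{prop:indep}, the pairs of truth values $(E(a,a'),E(a',a))$ are independent for different two-element sets $\{a,a'\}$. Each of the four values has probability at least $\delta$.

\subsection{Coding the subsets of the rare elements}

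This step adapts \cite[Appendix~D]{TK}. Choose an integer $t$ so large that $\gamma:=2D(1-\delta)^t$ satisfies $\gamma\ln(1/\delta)\le\frac12$. Let $\bar z$ consist of variables $x_1,\dots,x_t$ and one variable $z_I$ for each $I\subseteq[t]$. Define
\[
\Mem(y,\bar z):=\bigvee_{I\subseteq[t]}\Big(E(y,z_I)\wedge\bigwedge_{i\in I}E(y,x_i)\wedge\bigwedge_{i\in[t]\setminus I}\neg E(y,x_i)\Big).
\]
Call $J$ {\em coded} if every subset of $B_J$ has the form $\{a\in B_J:\Mem(a,\bar c)\}$ for some tuple $\bar c$. On finite structures this is a first-order property. It says that the family of sets of this form contains $\emptyset$ and is closed under adding one element of $B_J$.

\begin{lem}\label{lem:coded}
A.a.s.\ $J_0$ is coded and contains every coded set of colours.
\end{lem}

\begin{proof}
If $J$ is coded, then $2^{|B_J|}\le n^{t+2^t}$. For large $n$ this excludes all colours in $S$, so $J\subseteq J_0$.

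Fix distinct $a_1,\dots,a_t\notin B$, and split $B$ into the cells
\[
B^I:=\{a\in B:\text{for all }i\in[t],\ E(a,a_i)\Leftrightarrow i\in I\}.
\]
The elements of $B$ enter a given cell independently, each with probability at most $(1-\delta)^t$. By Chebyshev's inequality, with probability $1-O(1/k)$ all cells have size at most $2(1-\delta)^tk\le\gamma\ln n$. Condition on links between $B$ and $a_1,\dots,a_t$ for which this holds.

Let $X\subseteq B^I$. For large $n$ there are at least $n/2$ elements $c$ outside $B\cup\{a_1,\dots,a_t\}$. Independently, each satisfies $\{a\in B^I:E(a,c)\}=X$ with probability at least $\delta^{\gamma\ln n}\ge n^{-1/2}$. So the probability that some pair $(I,X)$ has no such $c$ is at most $2^tn^\gamma e^{-\sqrt n/2}$, which tends to 0.

If every pair has one, any $X\subseteq B$ is coded as follows. Let $x_i$ be $a_i$, and let $z_I$ be an element $c$ that works for $X\cap B^I$.
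\end{proof}

\subsection{Second-order logic}

Call $X\subseteq B_J$ {\em rich in $B_J$} if for every $(a,a')\in X^2$ there is $c\in B_J\setminus X$ with
\[
\{x\in X:E(x,c)\}=\{a\}\quad\text{and}\quad\{x\in X:E(c,x)\}=\{a'\}.
\]
If $X$ is rich, then every binary relation on $X$ has the form
\begin{equation}\label{eq:relation}
\{(a,a')\in X^2:E(a,c)\wedge E(c,a')\text{ for some }c\in Z\}
\end{equation}
with $Z\subseteq B_J$. Indeed, let $Z$ contain one witness for each pair in the relation.

\begin{lem}\label{lem:rich}
A.a.s.\ every subset of $B$ that is rich in $B$, and maximal under inclusion with this property, has at least $\log_2\log_2\log_2n$ elements.
\end{lem}

\begin{proof}
Let $h:=\lfloor\ln k/(2\ln(1/\delta))\rfloor$. Take $X\subseteq B$ with $|X|\le h$, and $a,a'\in X$. For large $n$ there are at least $k/2$ elements in $B\setminus X$. Independently, each is a witness for $(a,a')$ with probability at least $\delta^h\ge k^{-1/2}$.

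So all subsets of $B$ of size at most $h$ are rich, except with probability at most $(k+1)^{h+2}e^{-\sqrt k/2}$. This tends to 0. When they are all rich, a maximal rich set has at least $h$ elements. Finally, $h$ is at least a positive constant times $\ln\ln n$ for large $n$.
\end{proof}

\begin{lem}\label{lem:translate}
Let $\Phi$ be a second-order sentence over the empty signature whose relation variables have arity at most 2. From $\Phi$ one can compute a first-order $\sigma$-sentence $\Phi^*$ with the following property. A.a.s.\ under $\PP_n$, the truth value of $\Phi^*$ equals that of $\Phi$ in some set whose size is between $\log_2\log_2\log_2n$ and $n$.
\end{lem}

\begin{proof}
Let $\Phi^*$ be the disjunction, over $J\subseteq[q]$, of the following statements:
\begin{quote}
$J$ is coded, no proper superset of $J$ is coded, and $\Phi$ holds in some maximal rich subset $X$ of $B_J$.
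\end{quote}
When $J$ is coded, a quantifier over subsets of $B_J$ can be replaced by quantifiers over a tuple $\bar z$, with $\Mem$ expressing membership. So ``$X$ is a maximal rich subset of $B_J$'' is first-order. To express that $\Phi$ holds in $X$, let its element variables range over $X$, its unary variables over the sets $Z\cap X$, and its binary variables over the relations \eqref{eq:relation}, where $Z\subseteq B_J$.

By Lemma~\ref{lem:coded}, a.a.s.\ $J_0$ is the only maximal coded set. Maximal rich subsets of $B$ exist because $\emptyset$ is rich. By Lemma~\ref{lem:rich}, a.a.s.\ all their sizes are in the stated range. If $\Phi^*$ is true, then $\Phi$ holds in one of them, and otherwise $\Phi$ fails in all of them. Theorem~\ref{thm:colour}(b) lets us remove the conditioning on the colouring.
\end{proof}

\subsection{Nonconvergence and undecidability}

Let $t_0:=1$ and $t_{j+1}:=2^{t_j}$. Let $\log^*N$ be the largest $j$ with $t_j\le N$. There is a sentence $\Phi$ of the kind in Lemma~\ref{lem:translate} that holds in a set of size $N$ exactly when $\log^*N$ is congruent to 0, 1, 2 or 3 modulo 8.

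To write it, quantify existentially over a linear order, which identifies the set with $[N]$. Next quantify over the graphs of the partial functions $x\mapsto2x$ and $x\mapsto2^x$. First-order conditions determine them through their values at 1 and the recursions $2(x+1)=2x+2$ and $2^{x+1}=2\cdot2^x$. Then quantify over sets $Y_0,\dots,Y_7$, with indices modulo 8, such that
\[
y\in Y_i\iff(y=1\text{ and }i=0)\ \text{ or }\ (y=2^x\text{ for some }x\in Y_{i-1}).
\]
Induction on $y$ gives $Y_i=\{t_j\le N:j\equiv i\bmod8\}$. Finally, require the largest element of $Y_0\cup\dots\cup Y_7$ to lie in $Y_0\cup\dots\cup Y_3$.

Put $\chi:=\Phi^*$. If $j\ge3$ and $t_j\le n<t_{j+1}$, then every $N$ between $\log_2\log_2\log_2n$ and $n$ satisfies $j-3\le\log^*N\le j$. By Lemma~\ref{lem:translate}, uniformly for $t_j\le n<t_{j+1}$ as $j\to\infty$,
\[
\PP_n(\chi)=\begin{cases}1-o(1)&\text{if }j\equiv3\pmod8,\\ o(1)&\text{if }j\equiv7\pmod8.\end{cases}
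\]
Since $t_j/t_{j+1}\to0$, the average of $\PP_n(\chi)$ over $n<t_{j+1}$ tends to 1 along the first residue class and to 0 along the second.

For the last assertion, let $\psi$ be a first-order sentence with one binary relation symbol. Let $\Phi_\psi$ say that some nonempty subset carries a binary relation that satisfies $\psi$. If $\psi$ has a finite model, then $\Phi_\psi$ holds in all large finite sets, so $\PP_n(\Phi_\psi^*)\to1$. Otherwise $\Phi_\psi$ holds in no finite set, so $\PP_n(\Phi_\psi^*)\to0$. A decidable separating set would thus decide finite satisfiability for one binary relation. That problem is undecidable by Trakhtenbrot's theorem (see \cite{EF}). \qed

\end{document}
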